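\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Small-Loss Regret Bounds from Average Sensitivity:\\ The Average Sensitivity of Low-Rank Approximation}
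\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the route of Sakaue and Yoshida (2026) from \emph{average sensitivity} to \emph{small-loss} regret bounds can be pushed, and we settle the question for their application to low-rank approximation.
We show that the optimal average sensitivity of a $(1+\eps)$-approximation algorithm for the best rank-$k$ subspace of $n$ points is, up to one factor of $\log(2k/\eps)$,
\[
\min\Bigl\{1,\ \frac{k}{\eps^2 n},\ \frac{k^{3/2}}{\eps n}\Bigr\}
\]
in every dimension $d\ge2k$.
The previous upper bound was $\tilde O(k/(\eps^3n))$.
Our algorithm runs in expected polynomial time, and it obtains the $1/\eps$ dependence from a new stable dimension reduction based on spectral filters.
As a consequence, their random-order regret bound $\tilde O(k+k^{1/4}\OPT_T^{3/4})$ improves to $\tilde O(k+\min\{k^{1/3}\OPT_T^{2/3},\,k^{3/4}\OPT_T^{1/2}\})$, and no choice of offline algorithm makes their bound smaller.
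Regret $O(k+\sqrt{k\OPT_T})$ is attainable by other means.
Thus, average sensitivity in total variation provably misses the optimal regret of a natural problem by a polynomial factor.
\end{abstract}

\section{Introduction}
In the \emph{random-order model} of online learning, an adversary fixes $T$ data points and the learner receives them in a uniformly random order.
\citet{DY23} observed that a learner can then simply rerun an offline approximation algorithm on the past data, provided that the algorithm has low \emph{average sensitivity}: deleting a random input point should move its output distribution only slightly in total variation.
\citet{SY26} turned this observation into a general source of \emph{small-loss} regret bounds.
Suppose that a $(1+\eps)$-approximation is available with average sensitivity $O(\varphi(\eps)/n)$ on $n$ points.
Under a mild additional condition, they obtain regret $\tilde O(\varphi^\star(\OPT_T))$, where $\OPT_T$ is the offline optimum, $\varphi^\star(u)=\inf_\eps\{u\eps+\varphi(\eps)\}$, and $\tilde O$ omits logarithmic factors.

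All of their applications have $\varphi(\eps)\gtrsim\eps^{-3}$, so the exponent of $\OPT_T$ is at least $3/4$, and they leave the tightness of their bounds open.
One might hope that the loss lies only in the particular offline algorithms, and that the most stable algorithm for a problem always yields the optimal regret.
Low-rank approximation is a good test of this hope because the target is known.
\citet{SY26} prove $\varphi(\eps)=\tilde O(k/\eps^3)$, while \citet{WK08} achieve regret $O(k+\sqrt{k\OPT_T})$, which would correspond to $\varphi(\eps)\asymp k/\eps$.
What is the best possible $\varphi$?

\subsection{Our contribution}
The answer is neither of these, and it changes form at $\eps=1/\sqrt k$. Define
\[
\Phi_k(\eps)\coloneqq\min\Bigl\{\frac{k}{\eps^2},\frac{k^{3/2}}{\eps}\Bigr\}
\qquad\text{and}\qquad
\Psi_k(u)\coloneqq\min\bigl\{k^{1/3}u^{2/3},\,k^{3/4}u^{1/2}\bigr\}.
\]

\textbf{Lower bound.\;}
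For $\eps\le1/96$ and $n\ge4k$, every $(1+\eps)$-approximation algorithm has average sensitivity $\Omega(\min\{1,\Phi_k(\eps)/n\})$ (Theorem~\ref{thm:lower}).
This holds already in dimension $2k$, regardless of running time, and even if an additive error of $\eps n$ is allowed.

\textbf{Matching upper bound.\;}
In every dimension, we achieve average sensitivity $O(\Phi_k(\eps)\log(2k/\eps)/n)$ with an algorithm whose output is always $(1+\eps)$-approximate (Theorem~\ref{thm:upper}).
The main work is the branch $k^{3/2}/\eps$.
Earlier algorithms solve the problem on a sample of at least $k/\eps^2$ points and pay for each sampled point, so they do not give a $1/\eps$ dependence even for $k=1$.
We instead shrink the space in which the solution is sought, while retaining all the data.
The key step reduces the dimension from $O(k/\eps)$ to $O(k\log(1/\eps))$ by passing Gaussian vectors through filters of the data's singular values.

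\textbf{The limit of the framework.\;}
These results determine the best possible $\varphi^\star(u)$ to be $\tilde\Theta(\Psi_k(u))$ for $k\le u\le T$.
It exceeds the optimal regret $\sqrt{ku}$ by the factor $\min\{(u/k)^{1/6},k^{1/4}\}$.
The obstruction goes beyond one transformation: \emph{every} online learner has an instance with $\OPT_T\le u$ on which its regret or its cumulative average sensitivity is $\Omega(\Psi_k(u))$ (Theorem~\ref{thm:online-lower}).
Rerunning our offline algorithm keeps both quantities within $\tilde O(k+\Psi_k(\OPT_T))$ (Theorem~\ref{thm:online-upper}).

\subsection{Related work}
\textbf{Average sensitivity.\;}
The notion is due to \citet{VY21}, and the total-variation version was used for clustering by \citet{YI22}.
For low-rank approximation, \citet{DY23} stated the bound $\tilde O(k/(\eps^2n))$.
\citet[Appendix~M.2]{SY26} pointed out that this calculation omits the sampling weights, and proved $\tilde O(k/(\eps^3n))$.
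Our $k/\eps^2$ branch restores the earlier claim with a different weighting scheme.
We are not aware of an earlier lower bound for this problem.
\citet{WZ26} study a different kind of stability, namely the distance that a near-optimal subspace travels along a worst-case stream.

\textbf{Small-loss regret bounds.\;}
Given a bound $L\ge\OPT_T$, the online PCA algorithm of \citet{WK08} has regret at most $\sqrt{2kL}+k$, even in adversarial order; see \citet{NKW13} for this form and for its optimality in that setting.
Our regret upper bound therefore locates the limit of the average-sensitivity method, and it does not improve the regret of online PCA itself.
\citet{Sak26} obtains square-root small-loss bounds for non-smooth convex losses, including $\ell_1$ regression, without using average sensitivity.

\textbf{Unlearning and privacy.\;}
\citet{UMRRA21} study total-variation stability for Lipschitz convex losses; their upper bound also has a subsampling regime and a noise-addition regime, the latter depending on the ambient dimension.
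An exponent $3/2$, again of the ambient dimension, appears in private covariance estimation in spectral norm \citep{KMS22}.
Our lower bound is a correlation argument in the spirit of fingerprinting, which \citet{DTTZ14} used for private PCA.
Privacy lower bounds do not apply directly, since an algorithm with low average sensitivity may publish some of its input points.

\textbf{Randomized linear algebra.\;}
We use volume sampling \citep{DRVW06,DKM20} and projection-cost-preserving sketches \citep{CEMMP15,CMM17}.
The stability of Gaussian sketches was exploited for privacy by \citet{BBDS12}.
Our filtering step builds on the Gaussian range finder \citep{HMT11} and on the use of resolvent-like functions of the data matrix applied to random vectors in online eigenvector problems \citep{GHM15,AL17}.

\section{Preliminaries}
Fix $1\le k\le d$, and let $\Theta$ be the set of rank-$k$ orthogonal projectors on $\R^d$.
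The loss of $P\in\Theta$ on a point $x$ is $\ell(P,x)=\|x-Px\|^2$.
For a finite multiset $X\subset\R^d$, let $C_X=\sum_{x\in X}xx^\top$, $\ell(P,X)=\tr((I-P)C_X)$, and $\OPT(X)=\min_{P\in\Theta}\ell(P,X)$.
Sums over multisets count multiplicities, and all implicit constants are absolute.
Running times refer to an exact-real model that provides eigendecompositions and uniform and Gaussian samples.

For $C\succeq0$, let $\Top(C)$ be the sum of its $k$ largest eigenvalues and $\tail(C)=\tr C-\Top(C)$, so that $\OPT(X)=\tail(C_X)$.
For a subspace $V$ with $\dim V\ge k$, let $C|_V$ be the compression of $C$ to $V$.
Then $\Top(C|_V)$ is the maximum of $\tr(PC)$ over $P\in\Theta$ with range in $V$, and interlacing gives $\tail(C|_V)\le\tail(C)$.
A direct calculation shows that
\begin{equation}\label{eq:conj}
\Psi_k(u)\le u\qquad\text{and}\qquad\Phi_k\bigl(\Psi_k(u)/u\bigr)=\Psi_k(u)\qquad\text{for all }u\ge k.
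\end{equation}

\textbf{Average sensitivity.\;}
We identify a randomized algorithm $\A$ with a map from multisets to output laws,\footnote{An algorithm that depends on the input order can be preceded by a random shuffle. This harms neither its worst-case error nor its worst-case average sensitivity.}
and we write $\TV$ for the total variation distance.
\begin{definition}[Summed and average sensitivity]
The summed sensitivity of $\A$ on $X$ is
\[
\Sens(\A,X)\coloneqq\sum_{x\in X}\TV\bigl(\A(X),\A(X\setminus x)\bigr),
\]
and its average sensitivity on $X$ is $\Sens(\A,X)/|X|$.
\end{definition}
Suppose that $\A$ first draws $\omega\sim\A_1(X)$ and then runs $\A_{2,\omega}$ on $X$.
Coupling the two stages in turn gives the standard composition rule
\begin{equation}\label{eq:comp}
\Sens(\A,X)\le\Sens(\A_1,X)+\E_{\omega\sim\A_1(X)}\bigl[\Sens(\A_{2,\omega},X)\bigr].
\end{equation}
We also need two known facts, which we prove in Appendix~\ref{app:tools}; the second follows \citet{VX12}.
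\begin{lemma}[Gaussian perturbation]\label{lem:gauss}
If $G$ is an $m\times p$ standard Gaussian matrix and $\Delta\in\R^{m\times m}$, then $\TV(G,(I+\Delta)G)\le2\sqrt p\,\|\Delta\|_F$.
\end{lemma}
\begin{lemma}[Shares of the loss]\label{lem:share}
For every $X$, there are $\sigma_x\ge0$ with $\sum_{x\in X}\sigma_x\le2k+2$ such that $\ell(P,x)\le\sigma_x\ell(P,X)$ for all $P\in\Theta$ and $x\in X$.
Moreover, for any fixed $a\ge0$, drawing $2^\xi(a+\OPT(X))$ with $\xi\sim\mathrm{Unif}[0,1]$ has summed sensitivity $O(k)$.
\end{lemma}
Finally, for an $a\times p$ standard Gaussian matrix $G$ with $p\ge a+2$, we use the inverse-Wishart identity
\begin{equation}\label{eq:wishart}
\E\bigl[(GG^\top)^{-1}\bigr]=I/(p-a-1).
\end{equation}

\section{Lower bound on average sensitivity}\label{sec:lower}
Points in the unit ball satisfy $\OPT(X)\le|X|$, so the following theorem covers all $(1+\eps)$-approximation algorithms.
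\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2k$, $n\ge4k$, and $\eps\in(0,1/96]$.
Suppose that $\E[\ell(\A(X),X)]\le\OPT(X)+\eps n$ for every multiset $X$ of $n$ points in the unit ball of $\R^d$.
Then $\A$ has average sensitivity $\Omega(\min\{1,\Phi_k(\eps)/n\})$ on some such $X$.
\end{theorem}
The idea is to hide an independent bias on each edge of a $D$-regular bipartite graph on $2k$ coordinates.
A good subspace must correlate with the biases.
Since a projector has small Frobenius norm, it must correlate with a constant fraction of all $kD$ of them.
The degree is limited both by $\eps^{-2}$ and by $k$, which produces the two regimes.
We prove a slightly more general statement for later use.
Theorem~\ref{thm:lower} is the case $\mathcal Q=\A$ and $\iota(X,x)=\TV(\A(X),\A(X\setminus x))$.

\begin{proposition}\label{prop:lower}
Let $d,n,\eps$ be as in Theorem~\ref{thm:lower}.
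For each multiset $X$ of $n$ points in the unit ball, let $\mathcal Q(X)$ be a law on $\Theta$ with expected loss at most $\OPT(X)+\eps n$ on $X$.
Let $\iota\ge0$ satisfy
\begin{equation}\label{eq:swap}
\TV(\mathcal Q(X),\mathcal Q(X'))\le\iota(X,x)+\iota(X',x')\qquad\text{whenever }X\setminus x=X'\setminus x'.
\end{equation}
Then $\sum_{x\in X}\iota(X,x)=\Omega(\min\{n,\Phi_k(\eps)\})$ for some such $X$.
\end{proposition}
\begin{proof}
\textbf{Parameters.\;}
Set
\[
D=\Bigl\lfloor\min\Bigl\{k,\frac n{4k},\frac1{(96\eps)^2}\Bigr\}\Bigr\rfloor,\qquad
R=\Bigl\lfloor\frac n{2kD}\Bigr\rfloor,\qquad
r=\Bigl\lceil\frac{6\eps n}{k\sqrt D}\Bigr\rceil.
\]
Then $D\ge1$, $R\ge2$, and $kDR\ge n/4$. We claim that
\begin{equation}\label{eq:params}
r\le R/2\qquad\text{and}\qquad kDR/r=\Omega(\min\{n,\Phi_k(\eps)\}).
\end{equation}
This is clear if $r=1$.
If $r\ge2$, then $r\le12\eps n/(k\sqrt D)\le48\eps\sqrt D R\le R/2$.
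In this case $R\ge4$, so $n/(4k)\ge D+1$ and hence $D=\lfloor\min\{k,(96\eps)^{-2}\}\rfloor$.
Thus $kDR/r\ge k\sqrt D/(48\eps)=\Omega(\Phi_k(\eps))$.

\textbf{Instance.\;}
Let $\mathcal E\subseteq[k]\times[k]$ be a $D$-regular bipartite graph.
For each edge $f=(i,j)$, draw $z_f$ independently and uniformly from $\{-r,\dots,r\}$, and let $a_f^\pm=(e_i\pm e_{k+j})/\sqrt2$.
The multiset $X$ contains $R\pm z_f$ copies of $a_f^\pm$ for every edge $f$, and $n-2kDR$ zero vectors.
Let $Z$ be the $k\times k$ matrix with entries $z_f$ on $\mathcal E$ and zeros elsewhere.
The matrix $C_X$ is supported on the first $2k$ coordinates, where it equals
\[
RD\,I_{2k}+\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
\]
Hence $\Top(C_X)=kRD+\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm.
Writing $P_f=P_{i,k+j}$, every $P\in\Theta$ satisfies
\begin{equation}\label{eq:excess}
\ell(P,X)-\OPT(X)\ge\|Z\|_*-2\sum_fz_fP_f\qquad\text{and}\qquad\sum_fP_f^2\le\frac k4.
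\end{equation}
The second inequality holds because the $P_f$ lie in a $k\times k$ block of $P-I/2$, whose operator norm is $1/2$.

\textbf{The output reveals many biases.\;}
Let $v=\E z_f^2=r(r+1)/3$, so that $\E z_f^4\le r^2v\le3v^2$.
We have $\E\|Z\|_F^2=kDv$ and
$\E\tr((ZZ^\top)^2)=kD\E z_f^4+2kD(D-1)v^2\le3kD^2v^2$.
H\"older's inequality for the singular values gives
\[
\E\|Z\|_*\ge\frac{(kDv)^{3/2}}{(3kD^2v^2)^{1/2}}\ge\frac{kr\sqrt D}{3}.
\]
Draw $P\sim\mathcal Q(X)$ and let $\hat z_f=\E[z_f\mid P]$.
Since $\eps n\le kr\sqrt D/6$, the bounds~\eqref{eq:excess}, Cauchy--Schwarz, and $|\hat z_f|\le r$ yield
\[
\frac{kr\sqrt D}{12}\le\E\sum_f\hat z_fP_f\le\Bigl(\frac{kr}4\sum_f\E|\hat z_f|\Bigr)^{1/2}.
\]
Therefore, $\sum_f\E|\hat z_f|\ge krD/36$.

\textbf{Revealing a bias requires sensitivity.\;}
Fix an edge $f$ and let $g(P)=\operatorname{sign}(\hat z_f)$, so that $\E|\hat z_f|=\E[z_fg(P)]$.
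Condition on the other biases.
Let $X^j$ be the input when $z_f=j$, and let $G(j)$ be the mean of $g$ under $\mathcal Q(X^j)$.
The input $X^{j+1}$ arises from $X^j$ by replacing one $a_f^-$ with $a_f^+$.
By the symmetry of $z_f$ and \eqref{eq:swap},
\[
\E[z_fG(z_f)]=\tfrac12\E\bigl[z_f(G(z_f)-G(-z_f))\bigr]
\le\frac r2\sum_{j=-r}^{r-1}|G(j+1)-G(j)|
\le r\sum_{j=-r}^{r}\bigl(\iota(X^j,a_f^+)+\iota(X^j,a_f^-)\bigr).
\]
Since $2r+1\le3r$, we obtain $\E|\hat z_f|\le3r^2\E[\iota(X,a_f^+)+\iota(X,a_f^-)]$.
Each $a_f^\pm$ occurs at least $R/2$ times in $X$, so
\[
\E\sum_{x\in X}\iota(X,x)\ge\frac R{6r^2}\sum_f\E|\hat z_f|\ge\frac{kDR}{216\,r}.
\]
The claim follows from \eqref{eq:params}.
\end{proof}

\section{Offline algorithm with near-optimal average sensitivity}\label{sec:upper}
\begin{theorem}[Upper bound]\label{thm:upper}
For every $\eps\in(0,1]$, there is an algorithm $\A_\eps$ with the following properties on every finite multiset $X\subset\R^d$.
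It runs in expected time polynomial in $|X|$, $d$, and $1/\eps$, it satisfies $\ell(\A_\eps(X),X)\le(1+\eps)\OPT(X)$ with probability one, and
\[
\Sens(\A_\eps,X)=O\Bigl(\min\Bigl\{\frac{k\log(2k)}{\eps^2},\ \frac{k^{3/2}\log(2/\eps)}{\eps}\Bigr\}\Bigr).
\]
\end{theorem}

\subsection{Reduction to a stable dimension reduction}
It suffices to succeed with constant probability when an upper bound on the optimum is given.
\begin{definition}[Trial]
An \emph{$(\eps,K)$-trial} is a family $(\mathcal B_\tau)_{\tau>0}$ of randomized procedures, each defined on all inputs and returning an element of $\Theta$ or \textsc{fail}, with the following property.
Whenever $\OPT(X)\le\tau$, we have $\Sens(\mathcal B_\tau,X)\le K$, and with probability at least $1/2$ the output $P$ satisfies $\ell(P,X)\le\OPT(X)+\eps\tau$.
\end{definition}
\begin{lemma}[From trials to algorithms]\label{lem:boost}
For $\eps\in(0,1]$, an $(\eps,K)$-trial yields an algorithm that is $(1+4\eps)$-approximate with probability one and has summed sensitivity $O(K+k/\eps)$.
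It calls the trial at most twice in expectation.
\end{lemma}
\begin{lemma}[Two sketches]\label{lem:sketch}
For $\eps\in(0,1]$ and data in $\R^q$, there are $(\eps,K)$-trials with success probability at least $3/4$ and with \textup{(a)} $K=O(k\eps^{-2}\log(2k))$ or \textup{(b)} $K=O(q\sqrt k/\eps)$.
\end{lemma}
The proofs are in Appendices~\ref{app:boost} and~\ref{app:sketch}.
Part~(a) gives the first branch of Theorem~\ref{thm:upper}.
Part~(b) gives the second branch if we can stably reduce the dimension to about $k$.
We do so in two steps.
The first is volume sampling, and the expectation formula in its proof appears in \citet{DKM20}.

\begin{lemma}[Volume sampling]\label{lem:dpp}
Let $\eps\le1/2$ and $\OPT(X)\le k$.
Draw $S\subseteq X$ with probability proportional to $\eps^{-|S|}\det\mathrm{Gram}(S)$, and let $V=\operatorname{span}(S\cup\{e_1,\dots,e_k\})$.
Then $\E[\dim V]\le2k/\eps$, the summed sensitivity is at most $2k/\eps$, and $\E[\Top(C_X)-\Top(C_X|_V)]\le\eps k$.
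\end{lemma}
\begin{proof}
Write $C=C_X$. The normalizing constant is $\det(I+C/\eps)$.
Applying the matrix determinant lemma to the removal of $x$ and to the addition of a vector $v$ gives
\[
\Pr[x\in S]=x^\top(C+\eps I)^{-1}x
\qquad\text{and}\qquad
\E\bigl[\dist(v,\operatorname{span}S)^2\bigr]=\eps\,v^\top(C+\eps I)^{-1}v.
\]
The law of $S$ on $X\setminus x$ is its law on $X$ conditioned on $x\notin S$.
Thus the summed sensitivity is at most $\E|S|=\tr(C(C+\eps I)^{-1})\le k+k/\eps$, which proves the first two claims.

Let $P^\star$ project onto the top $k$ eigenvectors $u_i$ of $C$, with eigenvalues $\lambda_i$, and let $\Pi$ project onto $V$.
The points $\Pi P^\star x$ lie in a $k$-dimensional subspace of $V$.
Since $P^\star C(I-P^\star)=0$, the loss of this subspace is at most
\[
\sum_{x\in X}\|x-\Pi P^\star x\|^2=\OPT(X)+\sum_{i\le k}\lambda_i\dist(u_i,V)^2.
\]
Each term of the last sum has expectation at most $\eps$.
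\end{proof}
Applying Lemma~\ref{lem:sketch}(b) in $V$ would cost $k^{3/2}/\eps^2$.
The second step removes the extra factor of $1/\eps$.

\begin{proposition}[Spectral filtering]\label{prop:filter}
Let $\eps=2^{-J}$ for an integer $J\ge6$, and let $k\le m\le40k/\eps$.
There is a procedure that maps each multiset $X\subset\R^m$ to a random subspace $W$ with $k\le\dim W=O(kJ)$.
Whenever $\OPT(X)\le k$, its summed sensitivity is $O(k^{3/2}J/\eps)$ and $\E[\Top(C_X)-\Top(C_X|_W)]=O(\eps k)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:boost} and~\ref{lem:sketch}(a), and after changing $\eps$ by a constant factor, it suffices to give an $(O(\eps),O(k^{3/2}J/\eps))$-trial for $\eps=2^{-J}$ with $J\ge6$.
Given $\tau$, multiply all points by $\sqrt{k/\tau}$, so that we may assume $\tau=k$.
Draw $V$ by Lemma~\ref{lem:dpp}, and return \textsc{fail} if $\dim V>40k/\eps$.
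Project the data onto $V$ and draw $W\subseteq V$ by Proposition~\ref{prop:filter}.
Finally, project the data onto $W$ and obtain $P$ by Lemma~\ref{lem:sketch}(b).

Projections do not increase the optimum, so all three results apply.
By \eqref{eq:comp}, the summed sensitivity is $O(k/\eps+k^{3/2}J/\eps+kJ\cdot\sqrt k/\eps)$.
With $C=C_X$, the excess loss is a sum of three non-negative terms:
\[
\ell(P,X)-\OPT(X)=\bigl(\Top(C)-\Top(C|_V)\bigr)+\bigl(\Top(C|_V)-\Top(C|_W)\bigr)+\bigl(\Top(C|_W)-\tr(PC)\bigr).
\]
By Markov's inequality, \textsc{fail} has probability at most $1/20$, and each of the first two terms is $O(\eps k)$ except with probability $1/20$.
The third is at most $\eps k$ except with probability $1/4$.
Hence the trial succeeds with probability at least $1/2$.
The set $S$ is a determinantal point process and can be sampled in polynomial time \citep{HKPV06}; the other steps are standard linear algebra.
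\end{proof}

\subsection{Spectral filtering procedure}
The rest of this section proves Proposition~\ref{prop:filter}.
Write $B=C_X$, and let $s_1\ge\dots\ge s_m\ge0$ be the eigenvalues of $B^{1/2}$.
For a threshold $\nu\ge0$, define
\[
g_\nu(s)=\max\{\nu-s,0\},\qquad
\bar h_\nu(s)=\eps+g_\nu(s),\qquad
h_\nu(s)=\frac{\eps}{1+s}+g_\nu(s),\qquad
N(\nu)=\sum_{j=1}^m\frac{\eps^2}{\bar h_\nu(s_j)^2}.
\]
The non-increasing function $N$ is a soft count of the singular values above $\nu$.
If $m\le20k$, the procedure returns $W=\R^m$, and there is nothing to prove. Otherwise, it proceeds as follows.
\begin{enumerate}
\item Start from the interval $[0,2]$ and repeat the following $J+1$ times.
Let $\nu$ be the midpoint and draw a fresh $\kappa\sim\mathrm{Unif}[20k,40k]$.
Keep the right half if $N(\nu)>\kappa$, and the left half otherwise.
Let $\nu_0$ be the right endpoint of the final interval, which has length $\eps$.
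\item Set $\nu_t=\nu_0+(2^t-1)\eps$ for $t=0,\dots,J$, and let $p=41k+1$.
Draw independent standard Gaussian matrices $G_0,\dots,G_J\in\R^{m\times p}$ and $\bar G\in\R^{m\times k}$.
\item Return the span $W$ of the columns of
\[
Y_t=h_{\nu_t}(B^{1/2})^{-1}G_t\quad(t=0,\dots,J)\qquad\text{and}\qquad\bar Y=\bar h_{\nu_0}(B^{1/2})^{-1}\bar G.
\]
\end{enumerate}
Almost surely, $k\le\dim W=O(kJ)$.
The block $Y_t$ will capture the top directions with singular values between $\nu_t$ and $\nu_{t+1}$, and $Y_J$ will capture all larger ones.
The block $\bar Y$ supplies additional directions when fewer than $k$ singular values reach $\nu_0$.

From now on, assume $\tail(B)\le k$.
At most $2k$ of the $s_j$ are at least one, so $N(2)\le2k+\eps^2m\le3k$, while $N(0)=m>20k$.
Hence, throughout Step~1, $N$ exceeds $20k$ at the left endpoint and is at most $40k$ at the right endpoint.
Since $\bar h_{\nu+\eps}\le2\bar h_\nu$, we have $N(\nu+\eps)\ge N(\nu)/4$. Therefore,
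\begin{equation}\label{eq:count}
5k<N(\nu_0)\le40k,\qquad\nu_0\le2,\qquad\nu_J\le3.
\end{equation}

\subsection{Bounding the sensitivity}
For $x\in X$, let $B'=B-xx^\top$.
The next lemma controls the relative change of a filter through the soft count, however large the top singular values are.
\begin{lemma}[Stability of filters]\label{lem:stable}
Let $\nu\in[0,3]$ satisfy $N(\nu)\le41k$, and let $h\in\{h_\nu,\bar h_\nu\}$.
Put $H=h(B^{1/2})$, $H'=h(B'^{1/2})$, and $\delta_x=\|(H'-H)H^{-1}\|_F$.
Then $\sum_{x\in X}\min\{1,\delta_x\}=O(k/\eps)$.
\end{lemma}
\begin{proof}
We first show that, for distinct $a>0$ and $b\ge0$,
\begin{equation}\label{eq:scalar}
\frac{|h(a)-h(b)|}{|a^2-b^2|\,h(a)}\le\frac1{a(1+b)}\Bigl(1+\frac{16}{\bar h_\nu(a)}\Bigr).
\end{equation}
The summand $\eps/(1+s)$ of $h_\nu$ contributes at most $1/((a+b)(1+b))$ to the left-hand side, because $h_\nu(a)\ge\eps/(1+a)$.
For the summand $g_\nu$, let $\theta=|g_\nu(a)-g_\nu(b)|/|a-b|\le1$.
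Since $h(a)\ge\bar h_\nu(a)/(1+a)$, it suffices to show
\[
\theta\,(1+a)\,\frac{a(1+b)}{a+b}\le16.
\]
If $a\le3$, this follows from $a(1+b)\le3(a+b)$.
If $a>3$, then $\theta=0$ unless $b<\nu$.
In that case $\theta=(\nu-b)/(a-b)\le3/a$, so both $\theta(1+a)$ and $1+b$ are at most $4$.
This proves \eqref{eq:scalar}.

Let $(u_j)$ and $(v_i)$ be orthonormal eigenbases of $B^{1/2}$ and $B'^{1/2}$, with eigenvalues $s_j$ and $s_i'$. Then
\[
(s_j^2-s_i'^2)\langle v_i,u_j\rangle=\langle v_i,x\rangle\langle x,u_j\rangle
\qquad\text{and}\qquad
v_i^\top(H'-H)H^{-1}u_j=\frac{h(s_i')-h(s_j)}{h(s_j)}\langle v_i,u_j\rangle.
\]
The latter entry vanishes if $s_i'=s_j$. It also vanishes if $s_j=0$, since then $\langle x,u_j\rangle=0$.
Applying \eqref{eq:scalar} to the other entries gives $\delta_x\le\alpha_x\beta_x$, where
\[
\alpha_x^2=x^\top(I+B')^{-1}x
\qquad\text{and}\qquad
\beta_x^2=\sum_{j:\,s_j>0}\frac{\langle x,u_j\rangle^2}{s_j^2}\Bigl(1+\frac{16}{\bar h_\nu(s_j)}\Bigr)^2.
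\]
Since $\sum_x\langle x,u_j\rangle^2=s_j^2$, we have $\sum_x\beta_x^2\le2m+512N(\nu)/\eps^2=O(k/\eps^2)$.
Let $\pi_x=x^\top(I+B)^{-1}x$, so that $\sum_x\pi_x\le k+\tail(B)\le2k$.
At most $4k$ points have $\pi_x>1/2$.
The others satisfy $\alpha_x^2=\pi_x/(1-\pi_x)\le2\pi_x$ by the Sherman--Morrison formula.
Cauchy--Schwarz now gives $\sum_x\min\{1,\delta_x\}\le4k+\sqrt{4k}\cdot O(\sqrt k/\eps)$.
\end{proof}

Consider one comparison in Step~1 at a given $\nu$.
Let $N=N(\nu)$, and let $N'$ be the corresponding count for $X\setminus x$.
The summands of the count are a non-decreasing $[0,1]$-valued function of the singular values, so interlacing gives $N-1\le N'\le N$.
If $N>41k$, the outcome is the same on both inputs.
Otherwise, apply Lemma~\ref{lem:stable} with $h=\bar h_\nu$.
We have $\sqrt N=\|\eps H^{-1}\|_F$ and $\|\eps H'^{-1}\|_{\rm op}\le1$, so
\[
\sqrt N-\sqrt{N'}\le\|\eps H'^{-1}(H'-H)H^{-1}\|_F\le\delta_x.
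\]
The outcome therefore changes with probability at most $(N-N')/(20k)\le2\sqrt{41k}\,\delta_x/(20k)\le\delta_x$.
Thus each comparison has summed sensitivity $O(k/\eps)$.

Given $\nu_0$, each matrix in Step~3 has the form $H^{-1}G$, and Lemma~\ref{lem:stable} applies to it by \eqref{eq:count}.
Multiplying by the invertible matrix $H'$ and using Lemma~\ref{lem:gauss}, we get
\[
\TV(H^{-1}G,H'^{-1}G)=\TV(H'H^{-1}G,G)\le2\sqrt p\,\min\{1,\delta_x\}.
\]
Each of the $J+2$ matrices thus has summed sensitivity $O(k^{3/2}/\eps)$.
By \eqref{eq:comp}, the whole procedure has summed sensitivity $O(k^{3/2}J/\eps)$.

\subsection{Bounding the approximation error}
Fix $\nu_0$ and work in an eigenbasis of $B$, so that $B=\diag(s_j^2)$; the Gaussian matrices keep their laws.
Define
\[
\I=\{j:s_j\ge\nu_0\},\qquad r=\min\{k,|\I|\},\qquad f_j=\frac{\eps}{\bar h_{\nu_0}(s_j)},\qquad
\Gamma=\sum_{j\notin\I}(4\eps^2+4\eps s_jf_j).
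\]
By \eqref{eq:count}, we have $|\I|\le\sum_jf_j^2\le40k$ and $\sum_{j\notin\I}s_j^2\le k\nu_0^2+\tail(B)\le5k$.
Hence $\Gamma\le4\eps^2m+4\eps\sqrt{200}\,k=O(\eps k)$.
We exhibit a $k$-dimensional subspace of $W$ whose expected excess loss is at most $5\Gamma$.

\textbf{Directions above the threshold.\;}
For $i\le r$, let $t$ be the largest index with $\nu_t\le s_i$.
Let $G_{t,\I}$ consist of the rows of $G_t$ indexed by $\I$; it has full row rank almost surely.
Then $W$ contains the vector
\[
h_{\nu_t}(s_i)\,Y_tG_{t,\I}^\dagger e_i=e_i+z_i,
\]
where $z_i$ is supported outside $\I$.
For $j\notin\I$, put $\rho_{ij}=h_{\nu_t}(s_i)/h_{\nu_t}(s_j)$.
The rows of $G_t$ outside $\I$ are independent of $G_{t,\I}$, and $\E\|G_{t,\I}^\dagger e_i\|^2=1/(p-|\I|-1)\le1/k$ by \eqref{eq:wishart}.
Therefore,
\begin{equation}\label{eq:zz}
\E[z_iz_i^\top]\preceq\frac1k\sum_{j\notin\I}\rho_{ij}^2e_je_j^\top.
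\end{equation}
Write $g=\nu_t-s_j\ge(2^t-1)\eps$. Since $s_i\ge s_j$, we have
\[
\rho_{ij}\le\frac{\eps}{\eps+(1+s_i)g}\le f_j\le1.
\]
We also have $\rho_{ij}(s_i-s_j)\le2\eps$.
Indeed, if $t<J$, then $s_i-s_j\le2^t\eps+g\le2(\eps+g)$; and if $t=J$, then $g\ge1/2$.
Using $s_i^2-s_j^2=(s_i-s_j)^2+2s_j(s_i-s_j)$, we obtain $\rho_{ij}^2(s_i^2-s_j^2)\le4\eps^2+4\eps s_jf_j$.
With $z_{ij}$ denoting the coordinates of $z_i$, \eqref{eq:zz} now implies
\begin{equation}\label{eq:z}
\E\sum_{i\le r}\sum_{j\notin\I}z_{ij}^2(s_i^2-s_j^2)\le\Gamma
\qquad\text{and}\qquad
\sum_{i\le r}\E[z_iz_i^\top]\preceq I.
\end{equation}

\textbf{The remaining $k-r$ directions.\;}
If $r=k$, let $Q=0$.
Otherwise, $|\I|=r$, and we let $Q$ project onto $\{\bar Yw:\bar G_\I w=0\}\subseteq W$.
Conditionally on $\bar G_\I$, this is the column span of a matrix whose rows in $\I$ vanish and whose other rows are $f_j\gamma_j^\top$, with independent standard Gaussian vectors $\gamma_j\in\R^{k-r}$.
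Fix $j\notin\I$. By \eqref{eq:count}, we have $\sum_{l\notin\I\cup\{j\}}f_l^2>4k\ge2k+1$.
In particular, $Q$ has rank $k-r$ almost surely.
Dropping row $j$ from the Gram matrix in the formula for $Q_{jj}$ gives
\[
\E[Q_{jj}]\le f_j^2\,\E\tr\Bigl[\Bigl(\sum_{l\notin\I\cup\{j\}}f_l^2\gamma_l\gamma_l^\top\Bigr)^{-1}\Bigr].
\]
The last expectation is a convex, coordinatewise non-increasing function of the weights $f_l^2\in[0,1]$.
These weights dominate a convex combination of $0/1$ vectors with exactly $2k+1$ ones.
At each such vector, the expectation equals $(k-r)/(k+r)\le1$ by \eqref{eq:wishart}.
Thus $\E[Q_{jj}]\le f_j^2$.
Let $D=\diag(\max\{\nu_0^2-s_j^2,0\})$.
Since $f_j(\nu_0-s_j)\le\eps$, the same expansion as above gives
\begin{equation}\label{eq:q}
\E\tr(DQ)\le\sum_{j\notin\I}f_j^2(\nu_0^2-s_j^2)\le\Gamma.
\end{equation}

\textbf{Combining the two parts.\;}
Let $P$ project onto the span of the range of $Q$ and the vectors $e_i+z_i$ for $i\le r$.
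This is a $k$-dimensional subspace of $W$.
Using $\Top(B)\le k\nu_0^2+\sum_{i\le r}(s_i^2-\nu_0^2)$ and $\tr P=k$, we get
\begin{equation}\label{eq:gap}
\Top(B)-\tr(PB)\le\sum_{i\le r}(s_i^2-\nu_0^2)(1-P_{ii})+\tr(DP).
\end{equation}
Here $1-P_{ii}$ is the squared distance from $e_i$ to the range of $P$, so it is at most $\|z_i\|^2$.
Moreover, $P-Q$ projects onto the span of the vectors $y_i=e_i+(I-Q)z_i$.
Since $(I-Q)z_i$ is supported outside $\I$, their Gram matrix dominates the identity, and so $P-Q\preceq\sum_iy_iy_i^\top$.
As $De_i=0$ for $i\le r$, it follows that
\[
\tr(DP)\le\tr(DQ)+2\sum_{i\le r}z_i^\top Dz_i+2\sum_{i\le r}z_i^\top QDQz_i.
\]
The matrix $Q$ is independent of the $z_i$, so \eqref{eq:z} bounds the expectation of the last sum by $\E\tr(DQ)$.
Substituting into \eqref{eq:gap} and using \eqref{eq:z} and \eqref{eq:q}, we conclude that
\[
\E[\Top(B)-\tr(PB)]\le2\E\sum_{i\le r}\sum_{j\notin\I}z_{ij}^2(s_i^2-s_j^2)+3\E\tr(DQ)\le5\Gamma.
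\]
This completes the proof of Proposition~\ref{prop:filter}.\qed

\section{Application to small-loss regret bounds}\label{sec:online}
Let a multiset $X$ of $T$ points in the unit ball arrive in a uniformly random order $x_1,\dots,x_T$.
Write $X_t=\{x_1,\dots,x_t\}$ and $\OPT_t=\OPT(X_t)$.
The learner chooses $P_t\in\Theta$ before seeing $x_t$, and its regret is $\Reg_T=\E\sum_t\ell(P_t,x_t)-\OPT_T$.

\subsection{Limit of the concave-conjugate bound}
The hypothesis below is Assumption~2.4 of \citet{SY26}, with its additive constant called $b$.
\begin{corollary}\label{cor:phi}
Let $d\ge2k$ and $T\ge\max\{4k,(192b)^2\}$.
Suppose that, for each $\eps\in(0,1]$, some algorithm has expected loss at most $(1+\eps)\OPT(Y)+bt/T$ and average sensitivity at most $\varphi(\eps)/(2t)$ on all multisets $Y$ of $t\le T$ points in the unit ball.
Then $\varphi^\star(u)=\inf_{\eps\in(0,1]}\{u\eps+\varphi(\eps)\}=\Omega(\Psi_k(u))$ for all $u\in[k,T]$.
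\end{corollary}
\begin{proof}
Let $\eps_0=\Psi_k(u)/(192u)$. If $\eps\ge\eps_0$, then $u\eps\ge\Psi_k(u)/192$.
Suppose that $\eps<\eps_0$.
Since $\Psi_k(u)/u$ is non-increasing, we have $\eps_0T\ge\Psi_k(T)/192\ge\sqrt T/192\ge b$.
The additive error on $T$ points is thus at most $2\eps_0T$.
Theorem~\ref{thm:lower} and \eqref{eq:conj} give $\varphi(\eps)=\Omega(\min\{T,\Phi_k(2\eps_0)\})=\Omega(\Psi_k(u))$.
\end{proof}
By Theorem~\ref{thm:upper} and \eqref{eq:conj}, this is attained up to a factor of $O(\log(2kT))$.

\subsection{Trade-off between regret and sensitivity}
We now consider an arbitrary learner.
For a multiset $Y$ with $|Y|=t<T$, let $\A(Y)$ be the law of $P_{t+1}$ after the learner has received $Y$ in a uniformly random order.
Define its \emph{cumulative average sensitivity} by
\[
\mathcal S_T\coloneqq\sum_{t=1}^{T-1}\beta_t,\qquad\text{where}\quad\beta_t\coloneqq\frac1t\E[\Sens(\A,X_t)].
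\]
The regret and inconsistency analyses of \citet{DY23} and \citet{SY26} both pay for an upper bound on $\mathcal S_T$.
Their basic inequality, for $1\le t<T$, is
\begin{equation}\label{eq:gen}
\Bigl|\E[\ell(P_{t+1},x_{t+1})]-\frac1t\E[\ell(P_{t+1},X_t)]\Bigr|\le2\beta_t.
\end{equation}
To verify it, let $x$ be uniform in $X_t$, so that the second term is $\E[\ell(\A(X_t),x)]$.
Replacing $\A(X_t)$ by $\A(X_t\setminus x)$ changes each term by at most $\beta_t$.
The two terms then agree, because $x$ and $x_{t+1}$ are exchangeable given $X_t\setminus x$.

\begin{theorem}[Lower bound for all learners]\label{thm:online-lower}
Let $d\ge2k$, $T\ge4k$, and $u\in[k,T]$.
For every learner, there is a multiset with $\OPT_T\le u$ on which $\max\{\Reg_T,\mathcal S_T\}=\Omega(\Psi_k(u))$.
\end{theorem}
\begin{proof}
For a multiset $X$ of $T$ points, let $\mathcal Q(X)$ be the law of the learner's decision in a uniformly random round.
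For an occurrence $x\in X$, set
\[
\iota(X,x)=\frac1T\sum_{t=1}^{T-1}\E\bigl[\mathbf 1\{x\in X_t\}\,\TV(\A(X_t),\A(X_t\setminus x))\bigr].
\]
If $X\setminus x=X'\setminus x'$, couple the two random orders so that $x$ and $x'$ occupy the same position and all other points agree.
The triangle inequality then gives \eqref{eq:swap}.
Also, $\sum_x\iota(X,x)=\sum_t(t/T)\beta_t\le\mathcal S_T$.
The decision $P_{t+1}$ has the same expected loss on each of $x_{t+1},\dots,x_T$.
Hence \eqref{eq:gen} gives $\E[\ell(P_{t+1},X)]/T\le\E[\ell(P_{t+1},x_{t+1})]+2\beta_t$ for $0\le t<T$, with $\beta_0=0$.
Summing over $t$,
\[
\E_{P\sim\mathcal Q(X)}[\ell(P,X)]-\OPT(X)\le\Reg_T+2\mathcal S_T.
\]
Restrict attention to inputs in the ball of radius $\sqrt{u/T}$, all of which satisfy $\OPT_T\le u$.
After rescaling this ball to the unit ball, apply Proposition~\ref{prop:lower} with $n=T$ and $\eps=\Psi_k(u)/(96u)$.
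Either some input has $\Reg_T+2\mathcal S_T>\eps u=\Psi_k(u)/96$, or some input has $\mathcal S_T=\Omega(\min\{T,\Phi_k(\eps)\})$.
The latter is $\Omega(\Psi_k(u))$ by \eqref{eq:conj}.
\end{proof}

The matching learner is the batch-to-online transformation with time-varying accuracy of \citet{SY26}.
We randomize the accuracy, which replaces their parameter-change assumption.
\begin{theorem}[Matching upper bound]\label{thm:online-upper}
There is a learner that runs in expected polynomial time, knows neither $T$ nor $\OPT_T$, and achieves
$\max\{\Reg_T,\mathcal S_T\}=O\bigl((k+\Psi_k(\OPT_T))\log^2(2kT)\bigr)$.
\end{theorem}
\begin{proof}
Choose $P_1$ arbitrarily.
After round $t$, draw $u=2^\xi(k+\OPT_t)$ with $\xi\sim\mathrm{Unif}[0,1]$, and let $P_{t+1}=\A_\eps(X_t)$ with $\eps=\Psi_k(u)/u\in[u^{-1/2},1]$.
Put $F=k+\Psi_k(\OPT_T)$. Since $\OPT_t\le\OPT_T$, we have $\Psi_k(u)=O(F)$.
By Lemma~\ref{lem:share}, Theorem~\ref{thm:upper}, \eqref{eq:conj}, and \eqref{eq:comp}, we get $\beta_t=O(F\log(2kT)/t)$, which bounds $\mathcal S_T$.
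Next, $\ell(P_{t+1},X_t)\le\OPT_t+\Psi_k(u)$, and evaluating the optimal projector for $X$ on $X_t$ shows $\E[\OPT_t]/t\le\OPT_T/T$.
Hence \eqref{eq:gen} gives $\E[\ell(P_{t+1},x_{t+1})]\le\OPT_T/T+O(F/t)+2\beta_t$.
Summing over $t$ bounds $\Reg_T$.
\end{proof}

\section{Conclusion and limitations}
We have determined the average sensitivity of low-rank approximation up to one logarithmic factor.
This identifies, up to logarithms, the best small-loss bound that the framework of \citet{SY26} can give for the problem.
The exponent of $\OPT_T$ falls from $3/4$ to $2/3$ for $k\le\OPT_T\le k^{5/2}$.
Beyond that range it falls to $1/2$, but a factor of $k^{1/4}$ over the optimal regret remains.

Three limitations should be noted.
First, we do not know whether the logarithms in Theorem~\ref{thm:upper} are necessary.
Second, our lower bounds concern total variation.
They do not restrict stability notions that account for the distance between subspaces, nor the number of switches of a learner whose decisions depend on the arrival order.
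Third, we have not treated $(k,z)$-clustering.
It would be interesting to know whether its dimension-free average sensitivity has a similar transition.

\appendix
\section{Proofs of Lemmas~\ref{lem:gauss} and~\ref{lem:share}}\label{app:tools}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We may assume $\|\Delta\|_F\le1/2$.
The Kullback--Leibler divergence of one column of $(I+\Delta)G$ from a standard Gaussian vector is
\[
\tfrac12\|\Delta\|_F^2+\tr\Delta-\log\det(I+\Delta)\le\tfrac12\|\Delta\|_F^2+\sum_{j\ge2}\frac{\|\Delta\|_F^j}j\le\tfrac32\|\Delta\|_F^2.
\]
Sum over the $p$ independent columns and apply Pinsker's inequality.
\end{proof}
\begin{proof}[Proof of Lemma~\ref{lem:share}]
Let $P^\star$ project onto the top $k$ eigenvectors of $C_X$, and let $C_\star=P^\star C_X$.
For $x\in X$, put $y=P^\star x$ and $l_x=y^\top C_\star^\dagger y$.
Then $\sum_xl_x\le k$ and $yy^\top\preceq l_xC_\star\preceq l_xC_X$. Hence
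\[
\ell(P,x)\le2\ell(P,y)+2\|x-y\|^2\le\sigma_x\ell(P,X)
\qquad\text{for}\quad\sigma_x=2l_x+\frac{2\|x-y\|^2}{\OPT(X)},
\]
where $0/0=0$. These numbers sum to at most $2k+2$.
They also satisfy $(1-\sigma_x)\OPT(X)\le\OPT(X\setminus x)\le\OPT(X)$.
If $\sigma_x\le1/2$, deleting $x$ therefore moves the law of $2^\xi(a+\OPT(X))$ by at most $-\log_2(1-\sigma_x)\le2\sigma_x$ in total variation.
If $\sigma_x>1/2$, the bound $2\sigma_x$ is trivial.
\end{proof}

\section{Proof of Lemma~\ref{lem:boost}}\label{app:boost}
If $\OPT(X)=0$, return a $k$-dimensional subspace that contains $\operatorname{span}X$ and is a fixed function of this span.
At most $k$ deletions change the span, so the summed sensitivity is at most $k$.

If $\OPT(X)>0$, repeat the following round until it accepts.
Draw $\tau=2^\xi\OPT(X)$ with $\xi\sim\mathrm{Unif}[0,1]$, run $\mathcal B_\tau(X)$, and draw $\theta\sim\mathrm{Unif}[1+2\eps,1+4\eps]$.
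Accept if the trial returned a projector $P$ with $\ell(P,X)\le\theta\,\OPT(X)$.
Since $\OPT(X)\le\tau\le2\OPT(X)$, a round accepts with probability at least $1/2$.
The accepted output is $(1+4\eps)$-approximate.

Let $\sigma_x$ be as in Lemma~\ref{lem:share}.
The $O(k)$ points with $\sigma_x>1/2$ contribute $O(k)$ to the summed sensitivity.
For any other point, deletion multiplies both $\OPT(X)$ and $\ell(P,X)$ by factors in $[1-\sigma_x,1]$.
In particular, $\OPT(X\setminus x)>0$, and $\log(\ell(P,X)/\OPT(X))$ changes by at most $2\sigma_x$.
Given $P$, the acceptance probability is a $(3/\eps)$-Lipschitz function of this logarithm.
Let $\eta_x$ be the total variation distance between the outcomes of one round on $X$ and on $X\setminus x$.
Coupling the three draws in turn shows that the $\eta_x$ of these points sum to $O(k)+K+O(k/\eps)$.
The final output has the law of one round conditioned on acceptance.
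Conditioning on an event of probability at least $1/2$ increases total variation by a factor of at most $4$, which proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}
Both trials compute a random matrix $\hat B\succeq0$ with mean $B=C_X$ and return a projector $\hat P$ onto its top $k$ eigenvectors, with fixed tie-breaking.
After changing $\eps$ by a constant factor, it suffices to achieve excess loss $24\eps\tau$ for $\eps\le1/6$.

Let $\gamma=\tau/k$, and write matrices in block form.
Block~1 is spanned by the eigenvectors of $B$ with eigenvalues at least $\gamma$, and block~2 by the others.
Let $\Lambda=B_{11}$, and let $\Pi_2$ project onto block~2.
Since $\tail(B)\le\tau$, block~1 has dimension at most $2k$, and
\[
\tr(B\Pi_2)\le2\tau,\qquad\tr\bigl(B(B+\gamma I)^{-1}\bigr)\le2k.
\]

\textbf{A sufficient condition.\;}
The following argument is standard \citep{CEMMP15,CMM17}.
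Suppose that $E=\hat B-B$ satisfies
\begin{equation}\label{eq:cond}
-\eps\Lambda\preceq E_{11}\preceq\eps\Lambda
\qquad\text{and}\qquad
\|(B+\gamma I)^{-1/2}E\Pi_2\|_F^2\le\eps^2\tau.
\end{equation}
Then $\|\Lambda^{-1/2}E_{12}\|_F^2\le2\eps^2\tau$ and $\|E_{22}\|_F^2\le2\gamma\eps^2\tau$.
For $P\in\Theta$, let $c=\ell(P,X)\ge\tr(\Lambda(I-P_{11}))$.
Since $P_{12}P_{21}=P_{11}-P_{11}^2\preceq I-P_{11}$, we have $\|P_{21}\Lambda^{1/2}\|_F^2\le c$. Also, $\|P_{22}\|_F^2\le k$. Thus
\begin{align*}
|\tr(E(I-P))-\tr E_{22}|
&=|\tr(E_{11}(I-P_{11}))-2\tr(E_{12}P_{21})-\tr(E_{22}P_{22})|\\
&\le\eps c+2\eps\sqrt{2\tau c}+\sqrt2\,\eps\tau\le3\eps(c+\tau).
\end{align*}
Apply this to $\hat P$ and to an optimal projector.
The excess loss $w$ of $\hat P$ then satisfies $w\le3\eps(w+4\tau)$, so $w\le24\eps\tau$.
It remains to ensure each condition in \eqref{eq:cond} with probability $7/8$ and to bound the sensitivity.

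\textbf{(a) Importance sampling.\;}
Let $\pi_x=x^\top(B+\gamma I)^{-1}x<1$, so that $\sum_x\pi_x\le2k$.
For each non-zero $x\in X$, draw independent $u_{x,1},\dots,u_{x,M}\sim\mathrm{Unif}[0,1]$ and set
\[
w_x=\frac1M\sum_{i=1}^M\frac{\mathbf 1\{\pi_x/\mathrm e\le u_{x,i}\le\pi_x\}}{u_{x,i}},
\qquad
\hat B=\sum_xw_xxx^\top.
\]
The weight of a selected sample does not depend on $\pi_x$, which avoids the extra factor $1/\eps$ caused by weight perturbation in \citet{SY26}.
We have $\E w_x=1$.
Each of the $M$ contributions to $w_x$ is at most $\mathrm e/(M\pi_x)$, and hence $\operatorname{Var}(w_x)\le\mathrm e/(M\pi_x)$.

The matrix $\Lambda^{-1/2}\hat B_{11}\Lambda^{-1/2}$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $R=2\mathrm e/M$.
By the matrix Chernoff bound \citep{Tro12}, it deviates from $I$ by more than $\eps$ in operator norm with probability at most $4k\exp(-\eps^2/(3R))$.
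The squared norm in \eqref{eq:cond} has expectation $\sum_x\operatorname{Var}(w_x)\pi_x\|\Pi_2x\|^2\le2\mathrm e\tau/M$.
With Markov's inequality, $M=O(\eps^{-2}\log(2k))$ suffices for both conditions.

Deleting $x$ changes the score of each other point $y$ to some $\pi_y'\ge\pi_y$.
The total score $\tr(B(B+\gamma I)^{-1})$ does not increase, so $\sum_{y\ne x}(\pi_y'-\pi_y)\le\pi_x$.
Use the same uniform variables on both inputs.
The two sketches then differ with probability at most $M\pi_x+2M\sum_{y\ne x}(\pi_y'-\pi_y)\le3M\pi_x$.
The summed sensitivity is at most $6Mk$.

\textbf{(b) Gaussian resampling.\;}
Let $\hat B=M^{-1}B^{1/2}GG^\top B^{1/2}$ for a standard Gaussian matrix $G\in\R^{q\times M}$.
For $a\le M$, the singular values of an $a\times M$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt M$ with probability at least $1-2\mathrm e^{-t^2/2}$ \citep{DS01}.
Taking $a\le2k$ gives the first condition in \eqref{eq:cond} for $M=O(k/\eps^2)$.
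Let $y\sim\mathcal N(0,B)$.
Every centered Gaussian vector $v$ satisfies $\E\|v\|^4\le3(\E\|v\|^2)^2$, so the squared norm in \eqref{eq:cond} has expectation at most
\[
\frac1M\E\bigl[\|(B+\gamma I)^{-1/2}y\|^2\,\|\Pi_2y\|^2\bigr]\le\frac{12k\tau}M.
\]
Hence $M=O(k/\eps^2)$ suffices for the second condition as well.

For $x\in X$, let $v=(B^{1/2})^\dagger x$, so that $\|v\|\le1$ and $B-xx^\top=B^{1/2}(I-vv^\top)B^{1/2}$.
The law of the sketch on $X\setminus x$ is obtained by replacing $G$ with $(I-vv^\top)^{1/2}G$ in the definition of $\hat B$.
We have $\|(I-vv^\top)^{1/2}-I\|_F\le\|v\|^2=x^\top B^\dagger x$.
By Lemma~\ref{lem:gauss}, the summed sensitivity is at most $2\sqrt M\operatorname{rank}(B)=O(q\sqrt k/\eps)$.\qed

\end{document}
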